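\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{Existence and nonexistence of greedy agents in a model for system uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Murray and Palladino, an agent describes unknown dynamics by a probability measure on bounded Lipschitz vector fields, knows the true field near its position, and at each instant follows a plan which is optimal for its current belief. We ask whether such a greedy motion exists. We show that a greedy relaxed control exists, and that every limit of fast replanning is greedy, if the belief depends continuously on the past and its rate of change satisfies a compactness condition up to a change of clock. Optimal plans need not be unique. When the belief is a smooth function of a finite dimensional memory obeying $\dot q=G(q,x,u)$, with $G$ bounded and Lipschitz, greedy controls exist for all problems if and only if each set $G(q,x,U)$ lies on a ray. Exact Bayesian conditioning on the region seen so far can fail: in every dimension $n\ge2$ we construct a prior on smooth fields for which, almost surely and for an open set of initial states, there is no greedy control.
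\end{abstract}

\end{frontmatter}

\section{Introduction}

Many methods of model-based reinforcement learning alternate between two steps. They update a probability distribution over possible dynamics, and they choose the control with the best average performance under that distribution \cite{PILCO}. When only the beginning of an open loop plan is executed before the next update, the procedure is known as open loop feedback control \cite{Bertsekas}. In discrete time it defines a trajectory by recursion.

Murray and Palladino \cite{MP} proposed a continuous time version, in which the agent knows the dynamics exactly in a ball around its position. They proved that optimal plans exist for each belief, and that the value function satisfies a dynamic programming principle and a Hamilton--Jacobi equation inside that ball. Later work has studied the convergence of such averaged problems along a given sequence of measures \cite{PPF1,PPF2,MM,AMS}. These results concern the plans of the agent. Its actual motion is a different object, since each plan is abandoned as soon as it is made, and the next belief depends on the motion itself.

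This article asks whether that motion exists. Is there a control which, at almost every time, is the first action of a plan that is optimal at that time? One can always replan on a fine grid and pass to a limit, which is how Chen and Zhou \cite{CZ} define naive policies in a portfolio problem. Their optimal plans are unique and explicit. When several plans are optimal, however, the agent may alternate between them, and the limit may move in a direction which none of them recommends.

The question is therefore one about a differential inclusion with memory and nonconvex values. Ornik, Israel and Topcu \cite[Appendix A]{OIT} meet such an inclusion in a different myopic control problem, and discuss general sufficient conditions. The closest existence theorem is that of Bressan, Cellina and Colombo \cite{BCC}, for upper semicontinuous inclusions contained in the subdifferential of a fixed convex function. It has been extended to additive time dependent perturbations \cite{AC} and to inclusions with memory \cite{Lupulescu}, still with a potential depending only on the present state. We borrow from \cite{BCC} the idea of following the potential along the approximate solutions. Here the potential is the value function, which need not be semiconcave or even Lipschitz, and which is itself changed by the trajectory.

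The obstruction that we find is an attracting sliding mode in the sense of Filippov \cite{Filippov}; see \cite{Ivanov} for recent work on the degenerate cases. Related behaviour is familiar in continuous time bandit and attention problems, where an optimal policy may divide its effort between two sources \cite{Mandelbaum,CM}. Our agent is also free to mix its actions. In our examples this does not help, because every nontrivial mixture is strictly suboptimal for the current belief.

We prove three main results. Theorem \ref{thm:main} shows that all limits of fast replanning are greedy when the learning rule satisfies a continuity and a compactness hypothesis. Theorem \ref{thm:ray} treats beliefs which depend smoothly on a finite dimensional memory, and characterizes the update laws for which a greedy control always exists: the action may affect the speed of learning, but not its direction. Theorem \ref{thm:bayes} shows that, in dimension two or more, there is a prior for which an exactly Bayesian agent has no greedy control. We do not study uniqueness or long time behaviour.

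\subsection{Model and Assumptions}

Let $U\subset\R^m$ be compact, and let $\cR$ be the set of relaxed controls, that is, of measurable maps from $[0,\infty)$ to the probability measures on $U$. Functions of $u$ are extended to such measures by integration. The following assumptions are always in force.
\begin{itemize}
\item[(H1)] $X$ is the set of maps $f:\R^n\times U\to\R^n$ satisfying $|f|\le C$ and
$|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$. The true dynamics $\tilde f$ belong to $X$.
\item[(H2)] The cost $J:\R^n\times U\to\R$ is continuous, and Lipschitz in $x$ uniformly in $u$. The discount rate $\lambda$ is positive.
\end{itemize}
A \emph{belief} is a probability measure $\pi$ on $X$. If $x^f$ solves $\dot x=f(x,\sigma)$, $x(0)=y$, we put
\[
E(f,y,\sigma)=\int_0^\infty e^{-\lambda s}J(x^f(s),\sigma(s))\,ds,\qquad
\cE(\pi,y,\sigma)=\int_X E(f,y,\sigma)\,\pi(df),
\]
and $V(\pi,y)=\min_{\sigma\in\cR}\cE(\pi,y,\sigma)$. A minimizer is an \emph{optimal plan} at $(\pi,y)$.

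Fix a radius $\e>0$, and set $h_0=\e/C$. We call $\pi$ \emph{exact at $x$} if $\pi$-almost every $f$ agrees with $\tilde f$ on $B(x,\e)\times U$. Fix also an initial state $x_0$ and a time $T>0$. We write $\xi\in\cR$ for the control which the agent really uses, and $x_\xi$ for the solution of $\dot x=\tilde f(x,\xi)$, $x(0)=x_0$. A \emph{learning rule} assigns to each $t\in[0,T]$ a belief $\pi_t[\xi]$ depending only on the restriction of $\xi$ to $[0,t]$. The absolute local learning hypothesis of \cite{MP} reads as follows.
\begin{itemize}
\item[(L1)] The belief $\pi_t[\xi]$ is exact at $x_\xi(t)$, for all $t$ and $\xi$.
\end{itemize}
Define
\begin{align*}
\Phi_\xi(\pi,s)&=\int_0^s e^{-\lambda r}J(x_\xi(r),\xi(r))\,dr+e^{-\lambda s}V(\pi,x_\xi(s)),\\
D_\xi(t,h)&=\Phi_\xi(\pi_t[\xi],t+h)-\Phi_\xi(\pi_t[\xi],t).
\end{align*}
Under (L1) and for $h\le h_0$, the number $D_\xi(t,h)$ is the discounted loss, judged by the belief at time $t$, from following $\xi$ on $[t,t+h]$ instead of an optimal plan.

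\begin{definition}
A control $\xi\in\cR$ is \emph{greedy} if $D_\xi(t,h)=o(h)$ as $h\downarrow0$, for almost every $t\in[0,T]$.
\end{definition}

This definition makes sense even when optimal plans are merely measurable, and so have no first action. Proposition \ref{prop:literal} shows that, for smooth data with a unique minimizer in the Hamiltonian, it says exactly that the agent plays the first action of an optimal plan.

\begin{definition}
Let $0=t_0<\dots<t_N=T$ be a partition of mesh $\delta\le h_0$. A \emph{replanning control} is a control $\xi$ such that $\xi(t_j+\cdot)$ agrees on $[0,t_{j+1}-t_j]$ with an optimal plan at $(\pi_{t_j}[\xi],x_\xi(t_j))$, for every $j<N$. A \emph{replanning limit} is a limit in $\cR$ of replanning controls whose meshes tend to zero.
\end{definition}

\subsection{Mathematical Preliminaries}

We give $X$ the topology of locally uniform convergence, and $\cR$ the weak-* topology of the dual of $L^1([0,\infty);C^0(U))$. Both are compact and metrizable; see \cite{Warga} for $\cR$. By Gr\"onwall's lemma, $x^f$ depends continuously on $(f,y,\sigma)$, uniformly on bounded time intervals. Since $|x^f(s)-y|\le Cs$, the tails of the integral defining $E$ are uniformly small for bounded $y$. Thus $E$ is continuous for every $\lambda>0$. In particular, optimal plans, replanning controls and replanning limits always exist.

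Let $K=\overline B(x_0,CT)\times\cR$, and let $Z=C^0(K)$ with the supremum norm. We write $\cE(\pi)$ for $\cE(\pi,\cdot,\cdot)$ viewed as an element of $Z$. Since $E$ is uniformly continuous on $X\times K$, weak-* convergence of beliefs implies convergence of $\cE(\pi)$ in $Z$. Our two further hypotheses on a learning rule are the following.
\begin{itemize}
\item[(L2)] For each $t$, the map $\xi\mapsto\pi_t[\xi]$ is weak-* continuous.
\item[(L3)] There are constants $\bar\theta,M$ and a compact set $\mathcal A\subset L^1(0,\bar\theta;Z)$, whose elements satisfy $\|A(\theta)\|\le M$ almost everywhere, with this property. For every $\xi$ there are $A\in\mathcal A$ and a nondecreasing $\alpha:[0,T]\to[0,\bar\theta]$, with $\alpha(0)=0$, such that
\begin{equation}\label{eq:clock}
\cE(\pi_t[\xi])=\cE(\pi_0)+\int_0^{\alpha(t)}A(\theta)\,d\theta,\qquad t\in[0,T].
\end{equation}
\end{itemize}
The clock $\alpha$ may depend on $\xi$, and it may stop or jump. What (L3) excludes is rapid oscillation of the direction $A$ in which the belief moves.

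Integrals in $Z$ are Bochner integrals, so almost every point is a Lebesgue point of $A$. We will use one more fact \cite{SV}: if $\alpha$ is nondecreasing and $\mathcal N$ is a null set, then $\alpha'=0$ almost everywhere on $\alpha^{-1}(\mathcal N)$.

\section{Properties of replanning limits}

We first record the local dynamic programming principle of \cite{MP} in the form that we need.

\begin{proposition}\label{prop:dpp}
Let $\pi$ be exact at $x$. Suppose that $\dot y=\tilde f(y,\sigma)$ and that $y(s)\in\overline B(x,\e)$ for $s\in[0,h]$. Then
\[
s\mapsto\int_0^s e^{-\lambda r}J(y(r),\sigma(r))\,dr+e^{-\lambda s}V(\pi,y(s))
\]
is nondecreasing on $[0,h]$. If $\sigma$ is optimal at $(\pi,y(0))$, then this function is constant and $\sigma(s+\cdot)$ is optimal at $(\pi,y(s))$ for $s\in[0,h]$.
\end{proposition}

\begin{proof}
Let $\sigma'$ agree with $\sigma$ on $[0,s]$. On this interval $\pi$-almost every $f$ produces the trajectory $y$, so
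\[
\cE(\pi,y(0),\sigma')=\int_0^s e^{-\lambda r}J(y(r),\sigma(r))\,dr+e^{-\lambda s}\cE(\pi,y(s),\sigma'(s+\cdot)).
\]
Minimizing over $\sigma'(s+\cdot)$ shows that the value of the function at $s$ is at least its value at $0$. If $\sigma$ is optimal, the minimum is attained at $\sigma'=\sigma$ and the two values agree. Starting the same argument at an intermediate time gives monotonicity.
\end{proof}

Under (L1) it follows that $D_\xi(t,\cdot)$ is nonnegative and nondecreasing on $[0,h_0]$. For a replanning control, $D_\xi(t_j,\cdot)$ vanishes up to the next node. We need a bound which holds across many nodes. It comes from evaluating a later optimal plan under the earlier belief.

\begin{proposition}\label{prop:key}
Assume (L1) and (L3). Let $\xi$ be a replanning control of mesh $\delta$, and let $A,\alpha$ be as in \eqref{eq:clock}. There is an $M$-Lipschitz function $\Psi:[0,\bar\theta]\to\R$, with $\Psi(0)=V(\pi_0,x_0)$, such that the following holds. If $t$ is a node, $\beta=\alpha(t)$ and $t\le s<s'\le\min\{T,t+h_0-\delta\}$, then
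\begin{equation}\label{eq:crude}
D_\xi(t,s-t)\le 2M(\alpha(s)-\beta),
\end{equation}
and for almost every $\theta\in(\alpha(s),\alpha(s'))$,
\begin{equation}\label{eq:fine}
D_\xi(t,s-t)\le\Psi(\theta)-\Psi(\beta)-(\theta-\beta)\Psi'(\theta)+\int_\beta^\theta\|A(r)-A(\theta)\|\,dr.
\end{equation}
\end{proposition}

\begin{proof}
Put $F(\theta)=\cE(\pi_0)+\int_0^\theta A(r)\,dr$ and
\[
\varphi(\theta,s)=\int_0^s e^{-\lambda r}J(x_\xi(r),\xi(r))\,dr+e^{-\lambda s}\min_{\sigma\in\cR}F(\theta)(x_\xi(s),\sigma).
\]
This function is $M$-Lipschitz in $\theta$, and $\varphi(\alpha(r),s)=\Phi_\xi(\pi_r[\xi],s)$ for all $r,s\in[0,T]$. Write $\theta_j=\alpha(t_j)$. By Proposition \ref{prop:dpp}, $\varphi(\theta_j,\cdot)$ is constant on $[t_j,t_{j+1}]$. Hence the formulas
\[
\Psi(\theta)=\varphi(\theta,t_j)\quad\text{for }\theta\in[\theta_{j-1},\theta_j],\qquad j=1,\dots,N,
\]
agree at common endpoints. We extend $\Psi$ by a constant beyond $\theta_N$. It is $M$-Lipschitz, and $\Psi(\theta_j)=\varphi(\theta_j,t_j)$ for $0\le j\le N$. In particular,
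\[
D_\xi(t,s-t)=\varphi(\beta,s)-\Psi(\beta).
\]

If $t_j$ is the last node not exceeding $s$, then $\beta\le\theta_j\le\alpha(s)$ and
\[
\varphi(\beta,s)\le\varphi(\theta_j,s)+M(\theta_j-\beta)=\Psi(\theta_j)+M(\theta_j-\beta).
\]
This gives \eqref{eq:crude}.

Almost every $\theta\in(\alpha(s),\alpha(s'))$ lies in some open interval $(\theta_{j-1},\theta_j)$, is a point of differentiability of $\Psi$, and satisfies $F'(\theta)=A(\theta)$. Fix such a point. Since $\alpha$ is nondecreasing, $t_j>s$ and $t_{j-1}<s'$. Thus $s<t_j\le t+h_0$, and Proposition \ref{prop:dpp} gives $\varphi(\beta,s)\le\varphi(\beta,t_j)$.

Choose $\sigma$ minimizing $F(\theta)(x_\xi(t_j),\cdot)$, and put $z=(x_\xi(t_j),\sigma)$. For every $\theta'\in[0,\bar\theta]$,
\begin{equation}\label{eq:touch}
\varphi(\theta',t_j)\le\Psi(\theta)+e^{-\lambda t_j}\big(F(\theta')(z)-F(\theta)(z)\big).
\end{equation}
Equality holds at $\theta'=\theta$, and near this point the left side is $\Psi(\theta')$. Therefore $\Psi'(\theta)=e^{-\lambda t_j}A(\theta)(z)$. Taking $\theta'=\beta$ in \eqref{eq:touch}, we obtain
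\[
\varphi(\beta,t_j)\le\Psi(\theta)-(\theta-\beta)\Psi'(\theta)+e^{-\lambda t_j}\int_\beta^\theta\big(A(\theta)-A(r)\big)(z)\,dr,
\]
which proves \eqref{eq:fine}.
\end{proof}

The optimal plans do not appear in \eqref{eq:fine}, and $\Psi'$ appears linearly. The estimate is therefore stable under weak limits, however the plans oscillate.

\begin{theorem}\label{thm:main}
Assume (L1)--(L3). Then every replanning limit is greedy. In particular, a greedy control exists.
\end{theorem}

\begin{proof}
Let $\xi_k\to\xi$ be replanning controls with meshes $\delta_k\to0$, and let $A_k,\alpha_k,\Psi_k$ be as above. We pass to a subsequence along which $A_k\to A$ in $L^1$, $\alpha_k\to\alpha$ pointwise, and $\Psi_k\to\Psi$ uniformly. This is possible by (L3) and the theorems of Helly and Arzel\`a--Ascoli. Then $\Psi_k'\to\Psi'$ weakly-* in $L^\infty$.

For almost every $t\in(0,T)$ the derivative $a=\alpha'(t)$ exists and is finite. By the fact recalled in the preliminaries, we may also assume that either $a=0$, or $\beta=\alpha(t)$ is both a Lebesgue point of $A$ and a point of differentiability of $\Psi$. Fix such a $t$.

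Let $t^k$ be the last node of the $k$th partition not exceeding $t$. The clocks are monotone and $\alpha$ is continuous at $t$, so both $\alpha_k(t^k)$ and $\alpha_k(t)$ tend to $\beta$. By \eqref{eq:clock} and (L2),
\[
\lim_k\cE(\pi_{t^k}[\xi_k])=\lim_k\cE(\pi_t[\xi_k])=\cE(\pi_t[\xi])\quad\text{in }Z.
\]
Consequently, for $0<5h<\min\{h_0,T-t\}$,
\begin{equation}\label{eq:Dconv}
D_{\xi_k}(t^k,t+h-t^k)\to D_\xi(t,h).
\end{equation}
If $a=0$, then \eqref{eq:crude} yields $D_\xi(t,h)\le2M(\alpha(t+h)-\alpha(t))=o(h)$.

Suppose that $a>0$. For small $h$, the interval $I_h=[\beta+2ah,\beta+3ah]$ lies in $(\alpha(t+h),\alpha(t+4h))$. It then lies in $(\alpha_k(t+h),\alpha_k(t+4h))$ for large $k$. We apply \eqref{eq:fine} at the node $t^k$ with $s=t+h$ and $s'=t+4h$, integrate over $I_h$, and let $k\to\infty$. With
\[
R(\theta)=\Psi(\theta)-\Psi(\beta)-(\theta-\beta)\Psi'(\beta)=o(\theta-\beta),
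\]
and using \eqref{eq:Dconv}, the result is
\[
ah\,D_\xi(t,h)\le\int_{I_h}\big(R(\theta)-(\theta-\beta)R'(\theta)\big)\,d\theta+\int_{I_h}\int_\beta^\theta\|A(r)-A(\theta)\|\,dr\,d\theta.
\]
After an integration by parts, the first term equals
\[
2\int_{I_h}R(\theta)\,d\theta-\Big[(\theta-\beta)R(\theta)\Big]_{\beta+2ah}^{\beta+3ah}=o(h^2).
\]
The second term is at most $4ah\int_\beta^{\beta+3ah}\|A(r)-A(\beta)\|\,dr=o(h^2)$. Since $D_\xi(t,h)\ge0$, we conclude that $D_\xi(t,h)=o(h)$.
\end{proof}

We now compare our definition with the literal description of a greedy agent. We say that a function is \emph{$C^1$ in $x$} if its $x$-derivative exists and is continuous on $\R^n\times U$. Put $H(x,p,u)=J(x,u)+p\cdot\tilde f(x,u)$, and consider the following condition.
\begin{itemize}
\item[(S)] We have $\lambda>L$. The cost $J$, and almost every $f$ under each belief $\pi_t[\xi]$, are $C^1$ in $x$. For all $(x,p)$, the function $H(x,p,\cdot)$ has a unique minimizer $\hat u(x,p)$ in $U$.
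\end{itemize}
The last requirement holds if $U$ is convex, $\tilde f$ is affine in $u$ and $J$ is strictly convex in $u$. It makes $\hat u$ continuous, but it does not make optimal plans unique.

\begin{proposition}\label{prop:literal}
Assume (L1) and (S). Then:
\begin{itemize}
\item[i)] every optimal plan at $(\pi_t[\xi],x_\xi(t))$ agrees almost everywhere on $[0,h_0)$ with a continuous ordinary control, whose value at $0$ we call its first action;
\item[ii)] $\xi$ is greedy if and only if, for almost every $t$, the measure $\xi(t)$ is the Dirac mass at the first action of one of these plans.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $t$, and write $\pi=\pi_t[\xi]$, $x=x_\xi(t)$ and $V=V(\pi,\cdot)$. The linearized flows grow at most like $e^{Ls}$, and $\lambda>L$. By dominated convergence, $p(y,\sigma)=\nabla_y\cE(\pi,y,\sigma)$ exists and is bounded and continuous. Hence $V$ is Lipschitz. By Danskin's theorem \cite{Danskin}, its derivative at $y$ in the direction $v$ is $\min_{\sigma\in O(y)}p(y,\sigma)\cdot v$, where $O(y)$ is the set of optimal plans at $(\pi,y)$. Applying Proposition \ref{prop:dpp} to constant controls, we get
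\begin{equation}\label{eq:sub}
H(y,p(y,\sigma),u)\ge\lambda V(y)\qquad\text{for }y\in B(x,\e),\ \sigma\in O(y),\ u\in U.
\end{equation}

Let $\sigma\in O(x)$ have true trajectory $y(\cdot)$. For $s<h_0$ the shift $\sigma_s=\sigma(s+\cdot)$ belongs to $O(y(s))$, and $p_s=p(y(s),\sigma_s)$ is continuous in $s$. The function $\cE(\pi,\cdot,\sigma_s)$ touches $V$ from above at $y(s)$, so $\frac{d}{ds}V(y(s))=p_s\cdot\dot y(s)$ almost everywhere. By Proposition \ref{prop:dpp} this derivative also equals $\lambda V-J$. Thus
\[
H(y(s),p_s,\sigma(s))=\lambda V(y(s))\qquad\text{for almost every }s<h_0.
\]
Together with \eqref{eq:sub}, this shows that $\sigma(s)$ is the Dirac mass at $\hat u(y(s),p_s)$, which proves i). Letting $s\to0$, we see that the first action is $\hat u(x,p(x,\sigma))$, and that it gives equality in \eqref{eq:sub} at $y=x$.

If $t$ is a Lebesgue point of $r\mapsto(J,\tilde f)(x_\xi(r),\xi(r))$, then
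\[
\lim_{h\downarrow0}e^{\lambda t}\frac{D_\xi(t,h)}{h}=\min_{\sigma\in O(x)}H(x,p(x,\sigma),\xi(t))-\lambda V(x).
\]
This vanishes exactly when $\xi(t)$ is the Dirac mass at $\hat u(x,p(x,\sigma))$ for some $\sigma\in O(x)$. This proves ii).
\end{proof}

\begin{corollary}\label{cor:strong}
Assume (L1)--(L3) and (S). Every sequence of replanning controls with meshes tending to zero has a subsequence which converges strongly in $L^1(0,T;\R^m)$ to an ordinary control $\tilde u$. For almost every $t$, $\tilde u(t)$ is the first action of a plan which is optimal at time $t$.
\end{corollary}

\begin{proof}
Take a subsequence converging in $\cR$. By Theorem \ref{thm:main} and Proposition \ref{prop:literal}, its terms and its limit are ordinary on $[0,T]$, and the limit has the stated property. Testing the convergence against $(t,u)\mapsto|u-\tilde u(t)|\mathbf 1_{[0,T]}(t)$ gives convergence in $L^1$.
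\end{proof}

\section{Learning rules which admit greedy controls}

We apply Theorem \ref{thm:main} to three kinds of rule. The simplest is a belief which is a given function of time. It is allowed to jump.

\begin{proposition}
If $\pi_t$ does not depend on $\xi$, and $t\mapsto\pi_t$ has bounded variation in the total variation norm, then (L2) and (L3) hold.
\end{proposition}

\begin{proof}
Only (L3) needs proof. Let $\alpha(t)$ be the variation on $[0,t]$, and put $F(\alpha(t))=\cE(\pi_t)$. Extend $F$ by continuity to the closure of the range of $\alpha$, and then affinely across the gaps. The difference quotients of $F$ lie in the closure of the set of functions $\int_XE(f,\cdot,\cdot)\,\nu(df)$, where $\nu$ is a signed measure of norm at most one. This closure is convex, and it is compact in $Z$ by the Arzel\`a--Ascoli theorem.

For almost every $\theta$, the Lipschitz functions $F(\cdot)(z)$ are differentiable at $\theta$ for all $z$ in a countable dense subset of $K$. At such a point, compactness forces the difference quotients to converge in $Z$. Thus (L3) holds with $\mathcal A=\{F'\}$.
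\end{proof}

The explicit rule suggested in \cite{MP} contracts each candidate field towards $\tilde f$, at a rate which depends on the distance from the agent. The sample kernel there is $(1-r)^+/r$. It is finite at positive distances, so in general it produces exact knowledge only along the path. To obtain (L1) we move its singularity to the distance $\e$.

Let $\chi:[0,\infty)\to[0,\infty)$ be $C^1$, with $\chi$ and $\chi'$ bounded. For $y\in\R^n$ put
\[
\varrho(s)=(|x_\xi(s)-y|-\e)^+,\qquad I=\int_0^t\frac{\chi(\varrho(s))}{\varrho(s)}\,ds,
\]
where the integrand is $+\infty$ when $\varrho(s)=0$. Let $\pi_t[\xi]$ be the law of
\begin{equation}\label{eq:rule}
f_t(y,u)=\tilde f(y,u)+e^{-I}\big(g(y,u)-\tilde f(y,u)\big)
\end{equation}
when $g$ has law $\pi_0$.

\begin{proposition}
Suppose that $\chi(0)>C$, that $\pi_0$ is exact at $x_0$, and that $J$, $\tilde f$ and $\pi_0$-almost every $g$ are $C^1$ in $x$. Then the fields $f_t$ satisfy (H1) with a constant $L'$ in place of $L$, which depends only on $L,C,\chi,T$, and not on $T$ if $\chi$ is constant. If $\lambda>L'$, the rule \eqref{eq:rule} satisfies (L1)--(L3).
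\end{proposition}

\begin{proof}
Let $t>0$ and $\varrho_*=\min_{[0,t]}\varrho$. The function $\varrho$ is $C$-Lipschitz, so $\varrho_*=0$ implies $I=\infty$. This gives (L1).

Choose $\gamma>1$ and $r_0>0$ such that $\chi\ge\gamma C$ on $[0,r_0]$, and suppose that $\varrho_*>0$. Then $\gamma|\frac{d}{ds}\log\min\{\varrho,r_0\}|\le\chi(\varrho)/\varrho$ almost everywhere, and so $\min\{\varrho(0),r_0\}\le\varrho_*e^{I/\gamma}$. Since $\pi_0$ is exact at $x_0$,
\[
|g(y,u)-\tilde f(y,u)|\le\min\{2L\varrho(0),2C\}\le c\,\varrho_*e^{I/\gamma}.
\]
Here and below $c$ denotes constants with the dependence claimed for $L'$. On the set $\{\varrho_*>0\}$ the function $I$ is $C^1$ in $(t,y)$, with derivatives continuous in $(t,\xi,y)$, and
\[
|\partial_tI|\le\frac{\sup\chi}{\varrho_*},\qquad|\nabla_yI|\le\frac{I+T\sup|\chi'|}{\varrho_*}.
\]
On this set we therefore have
\begin{equation}\label{eq:decay}
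|\partial_tf_t|+|D_y(f_t-\tilde f)|\le c\,(1+I)\,e^{-(1-1/\gamma)I}.
\end{equation}

By Fatou's lemma, $I$ tends to infinity as $(t,\xi,y)$ approaches a point with $t>0$ and $\varrho_*=0$. At such points $f_t-\tilde f$ vanishes and is continuous, and the derivatives in \eqref{eq:decay} tend to zero. Hence $f_t$ is $C^1$ in $(t,y)$ on all of $(0,T]\times\R^n$. Its derivatives are bounded uniformly in $g$, and they are continuous in $(t,\xi,y,u)$. This provides $L'$. The bound $C$ and the Lipschitz constant in $u$ are preserved, since \eqref{eq:rule} is a convex combination with weights independent of $u$. Also $f_t\to g$ pointwise, and hence locally uniformly, as $t\to0$. The continuity of $f_t$ in $\xi$ gives (L2).

Finally, let $\lambda>L'$. For $t>0$, differentiation with respect to the parameter $t$ gives
\[
\partial_tE(f_t,y,\sigma)=\int_0^\infty e^{-\lambda s}\nabla_xJ\cdot\zeta\,ds,\qquad
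\frac{d\zeta}{ds}=(D_xf_t)\zeta+\partial_tf_t,\quad\zeta(0)=0,
\]
with coefficients evaluated at $(x^{f_t}(s),\sigma(s))$. Since $|\zeta(s)|\le cse^{L's}$, this derivative is bounded uniformly in $g$ and continuous in $(t,\xi,y,\sigma)$. Its average over $g$ defines $A_\xi(t)\in Z$, which is bounded and continuous on $(0,T]\times\cR$. By dominated convergence, $\xi\mapsto A_\xi$ is continuous from $\cR$ into $L^1(0,T;Z)$. Its image is compact, and (L3) holds with $\alpha(t)=t$.
\end{proof}

We turn to agents which summarize their observations in finitely many numbers. Fix $U$ and a bounded Lipschitz map $G:\R^d\times\R^n\times U\to\R^d$, and consider the rules
\begin{equation}\label{eq:memory}
\dot q=G(q,x_\xi,\xi),\qquad q(0)=q_0,\qquad\pi_t[\xi]=P(q(t)).
\end{equation}
A \emph{problem for $G$} is a choice of $L,C,\tilde f,J,\lambda,\e,T,x_0,q_0$ and of a weak-* continuous map $P$ from $\R^d$ to beliefs, such that (H1), (H2) and (L1) hold and $\cE\circ P:\R^d\to Z$ is $C^1$. The last condition holds, for example, for finite mixtures with $C^1$ weights.

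\begin{theorem}\label{thm:ray}
The following statements are equivalent.
\begin{itemize}
\item[i)] Every problem for $G$ has a greedy control.
\item[ii)] In every problem for $G$, every replanning limit is greedy.
\item[iii)] For every $(q,x)$, the set $G(q,x,U)$ is contained in a ray $\{sw:s\ge0\}$, where $w\in\R^d$ may depend on $(q,x)$.
\end{itemize}
\end{theorem}

\begin{proof}
Replanning limits exist, so ii) implies i).

Assume iii), and let $\bar G(q,x)$ be the longest vector in $G(q,x,U)$. It is unique, and hence continuous in $(q,x)$. Along any control, $\dot q=\kappa(t)\bar G(q,x_\xi)$ for a measurable $\kappa$ with values in $[0,1]$. Put
\[
\alpha(t)=\int_0^t\kappa(s)\,ds,\qquad\tau(\theta)=\sup\{t\le T:\alpha(t)\le\theta\},
\]
and $Q_\xi(t)=D(\cE\circ P)(q(t))\,\bar G(q(t),x_\xi(t))$. The chain rule and a change of variables give
\[
\cE(\pi_t[\xi])-\cE(\pi_0)=\int_0^tQ_\xi(s)\kappa(s)\,ds=\int_0^{\alpha(t)}Q_\xi(\tau(\theta))\,d\theta.
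\]
The pair $(q,x_\xi)$ depends continuously on $\xi$. Thus (L2) holds, and $Q$ is continuous on $\cR\times[0,T]$. By Helly's theorem and dominated convergence, the functions $Q_\xi\circ\tau$, with $\xi\in\cR$ and $\tau:[0,T]\to[0,T]$ any nondecreasing map, form a compact subset of $L^1(0,T;Z)$. So (L3) holds, and Theorem \ref{thm:main} gives ii).

Now suppose that iii) fails at $(q_0,x_0)$. We construct a problem with no greedy control, for an arbitrary $\lambda>0$. After a translation we may take $x_0=0$. There are $u_\pm\in U$ for which the vectors $G(q_0,0,u_\pm)$ are nonzero and have different unit directions $w_\pm$. If $\nu$ is a large positive multiple of $w_--w_+$, then
\begin{equation}\label{eq:signs}
\nu\cdot G(q,x,u_+)<-1,\qquad\nu\cdot G(q,x,u_-)>1
\end{equation}
near $(q_0,0)$. The function
\[
v(u)=\frac{|u-u_-|^2-|u-u_+|^2}{|u-u_-|^2+|u-u_+|^2}
\]
has values in $[-1,1]$, and equals $\pm1$ only at $u_\pm$. Choose smooth nondecreasing functions $b,\psi:\R\to[0,1]$ such that $b=0$ on $(-\infty,-2]$, $b=1$ on $[-1,\infty)$, $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$. With $e_1$ the first coordinate vector, put
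\[
f_\pm(x,u)=b(\pm x_1)v(u)e_1,\qquad\tilde f=f_+,\qquad J=-\psi(x_1)-\psi(-x_1).
\]
There is a reward on each side, and each model blocks the way to one of them. Let $\eta:\R^d\to[-1,1]$ be smooth and equal to $\nu\cdot(q-q_0)$ near $q_0$. Define
\[
P(q)=\mu\delta_{f_+}+(1-\mu)\delta_{f_-},\qquad\frac{\mu}{1-\mu}=e^{2\lambda\eta(q)}.
\]
With $\e=1/2$ and $T\le1/2$, this is a problem for $G$. We take $T$ so small that \eqref{eq:signs} and $\nabla\eta(q)=\nu$ hold along every control.

We compute $V(P(q),y)$ for $|y_1|\le1$. Let $\phi$ solve $\phi'=b(\phi)$, $\phi(0)=0$. Then $\phi$ is nondecreasing, $\phi>-2$, and $\phi(r)=r$ for $r\ge-1$. Given a plan $\sigma$, set $r(s)=y_1+\int_0^sv(\sigma(s'))\,ds'$. Under $f_\pm$ the first coordinate is $\pm\phi(\pm r(s))$, so the expected running cost is
\[
-\ell(r(s)),\qquad\text{where }\ell(r)=\mu\psi(r)+(1-\mu)\psi(-r).
\]
Put
\[
\Gamma(r)=\int_0^\infty e^{-\lambda s}\psi(r+s)\,ds,\qquad W(r)=\max\{\mu\Gamma(r),(1-\mu)\Gamma(-r)\}.
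\]
We have $\Gamma'=\lambda\Gamma-\psi\ge0$, and $\Gamma(r)=\Gamma(0)e^{\lambda r}$ for $r\le2$. The two terms in $W$ cross at $r=-\eta(q)\in[-1,1]$. It follows that both one-sided derivatives of $W$ have modulus $\lambda W-\ell$ at every point. Since $|\dot r|\le1$,
\[
\frac{d}{ds}\big(e^{-\lambda s}W(r(s))\big)\le-e^{-\lambda s}\ell(r(s))
\]
almost everywhere. Every plan therefore costs at least $-W(y_1)$, and one of the constant plans $u_\pm$ attains this bound. Hence
\[
V(P(q),y)=-\Gamma(0)\sqrt{\mu(1-\mu)}\;e^{\lambda|y_1+\eta(q)|}.
\]

Suppose that $\xi$ is greedy, write $x=x_\xi$, and put $\Lambda(t)=x_1(t)+\eta(q(t))$. Since $J=0$ along $x$ on $[0,T]$, the condition $D_\xi(t,h)=o(h)$ gives, for almost every $t$,
\[
|\Lambda(t)+h\dot x_1(t)|=|\Lambda(t)|+h+o(h).
\]
This means that $|\dot x_1|=1$ and $\Lambda\dot x_1\ge0$. If $\dot x_1(t)=\pm1$, then $\xi(t)=\delta_{u_\pm}$, and \eqref{eq:signs} shows that $\dot\Lambda(t)$ is nonzero and has the opposite sign. Thus $\Lambda\dot\Lambda\le0$ and $\dot\Lambda\ne0$ almost everywhere. As $\Lambda(0)=0$, the first relation forces $\Lambda\equiv0$, which contradicts the second. So i) fails.
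\end{proof}

\textbf{Remark:} Condition iii) holds whenever $G$ does not depend on $u$. The belief may then depend on the past states in an elaborate way, but the present action cannot select what is learned next. The condition fails for an agent which records separately the time spent on each of two actions.

\section{A Bayesian agent with no greedy control}

The belief in the last proof was designed to produce a conflict, and it was not derived from observations. One might hope that correct inference prevents such behaviour. The Bayesian way to satisfy (L1) is to fix a prior on $X$ and to condition it on the restriction of $f$ to $\Omega_t\times U$, where
\[
\Omega_t=\bigcup_{s\le t}B(x_\xi(s),\e)
\]
is the region seen so far. For the prior below this conditional law has an explicit form, valid for all controls at once, and that is the version we use.

\begin{theorem}\label{thm:bayes}
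Let $n\ge2$, $\e>0$ and $U=[-1,1]$. There are a smooth cost and a prior on smooth fields, satisfying (H1)--(H2), together with a time $T>0$ and a neighbourhood $\mathcal O$ of the origin, such that the following holds for almost every $\tilde f$ drawn from the prior. For every $\lambda>0$ and every $x_0\in\mathcal O$:
\begin{itemize}
\item[i)] the Bayesian rule has no greedy control on $[0,T]$, and if $x_0=0$ it has none on any interval $[0,T']$ with $0<T'\le T$;
\item[ii)] there are $t_*<T$ and $c>0$ such that every replanning limit satisfies $D_\xi(t,h)=ch$ for $t_*\le t<t+h\le T$.
\end{itemize}
\end{theorem}

In the construction the agent steers to one of two sides, where it must guess an unknown sign. As it moves towards either side, its sensor uncovers information about the sign on the other side. Whatever this information says, it makes the other side more attractive.

\begin{proof}
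It suffices to treat $n=2$ and $\e=1/\sqrt2$. Other radii are obtained by dilating space, and other dimensions by adding coordinates with zero velocity.

\emph{Step 1: the prior.} Take two independent Poisson point processes on $[-1/8,1/4]$, each with intensity $2(1+4z)^{-1}\,dz$. Let $\zeta_1^\pm<\dots<\zeta_{N_\pm}^\pm$ be their points. With $\omega(r)=e^{-1/r}$ for $r>0$ and $\omega(r)=0$ otherwise, put
\[
\Theta_\pm=(-1)^{N_\pm},\qquad\gamma_\pm(r)=\frac1{24}\sum_{j=1}^{N_\pm}2^{-j}\omega(r-1-\zeta_j^\pm).
\]
Choose smooth nonnegative functions as follows.
\begin{itemize}
\item $a_1\le1$, with $a_1=1$ on $(-\infty,10]$ and $a_1=0$ on $[11,\infty)$.
\item $a_2$ and $a_3$ have integral one, and are supported in $[11,12]$ and $[12,13]$ respectively.
\item $\rho\le1$, with $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[1,\infty)$.
\item $\psi$ is even and nondecreasing on $[0,\infty)$, with $\psi(r)=r$ on $[1,20]$ and $\psi$ constant on $[21,\infty)$.
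\end{itemize}
The cost is $J=-a_3(x_1)\psi(x_2)$. The prior is the law of the field given by $\dot x_1=1$ and
\begin{align*}
\dot x_2={}&a_1(x_1)\Big[u+(1-u^2)\big(\gamma_+(x_1-x_2)+u\,\gamma_-(x_1+x_2)\big)\Big]\\
&+a_2(x_1)\,u\,\big[\Theta_+\rho(x_2)+\Theta_-\rho(-x_2)\big].
\end{align*}
These fields are smooth, with deterministic bounds on each derivative. The first bracket differs from $u$ by at most $(1-u^2)/12$. It therefore lies in $[-1,1]$, and it equals $\pm1$ exactly when $u=\pm1$. We take $T=1/16$ and $\mathcal O=\{|x_1|+|x_2|<1/16\}$.

\emph{Step 2: the posterior.} Let $\tilde f$ be any realization, let $\xi$ be any control, and write $x=x_\xi$. On $[0,T]$ the functions $z_\pm=x_1\mp x_2$ are nondecreasing, with values in $(-1/16,3/16)$. On $\Omega_t$ we have $a_1=1$ and $a_2=0$. Observing the field on $\Omega_t\times U$ thus amounts to observing $\gamma_\pm$ on $(z_\pm(0)-1,z_\pm(t)+1)$.

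This is in turn equivalent to observing the points $\zeta_j^\pm<z_\pm(t)$. Indeed, these points determine the observation. Conversely, the first point is read from the left end of the support of $\gamma_\pm$, and its term can then be subtracted to find the next one.

The posterior $\pi_t[\xi]$ therefore keeps these points, and draws independent Poisson processes on $[z_\pm(t),1/4]$. Note that, for almost every $\tilde f$, this version is the limit of the conditional laws at rational levels increasing to $z_\pm(t)$, whichever versions of those are chosen. A Poisson variable $N$ of mean $\bar N$ satisfies $\mathbb E(-1)^N=e^{-2\bar N}$. Writing $\mathbb E_t$ for the posterior expectation, we find
\begin{equation}\label{eq:means}
m_\pm:=|\mathbb E_t\Theta_\pm|=\exp\Big(-\int_{z_\pm(t)}^{1/4}\frac{4\,dz}{1+4z}\Big)=\frac12+2z_\pm(t).
\end{equation}
These numbers do not depend on which points were observed.

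\emph{Step 3: the value function.} Consider a plan $\sigma$ starting from $y$, where $|y_1|,|y_2|\le1$. Let $\bar u(s)$ be the mean of $\sigma(s)$, and let $\bar a=\int_0^\infty a_1\in[10,11]$. The numbers
\[
r=y_2+\int_0^\infty a_1(y_1+s)\bar u(s)\,ds,\qquad w=\int_0^\infty a_2(y_1+s)\bar u(s)\,ds\in[-1,1]
\]
do not depend on the model. Let $Y$ and $Y'$ be the random values of the second coordinate when the first equals $11$ and $12$. By Step 1,
\[
|Y-y_2|\le\bar a-y_1\le12,\qquad|Y-r|\le1,\qquad|Y'-Y|\le1.
\]
In particular $|Y'|\le14$. The second coordinate is constant afterwards, so the plan has expected cost
\[
-k\,e^{\lambda y_1}\,\mathbb E_t\psi(Y'),\qquad\text{where }k=\int_0^\infty e^{-\lambda s}a_3(s)\,ds>0.
\]

If $|r|<3$, then $\psi(Y')\le5$. If $\pm r\ge3$, then $\pm Y\ge2$, and $\pm x_2^f\ge1$ while the first coordinate is in $[11,12]$. In this case $Y'=Y+w\Theta_\pm$ and $\psi(Y')=\pm Y'$, so
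\[
\mathbb E_t\psi(Y')\le\bar a-y_1\pm y_2+m_\pm.
\]
Each of these two bounds is at least $8$. Each is attained by using $u=\pm1$ until the first coordinate reaches $11$, and $u=\pm\operatorname{sign}\mathbb E_t\Theta_\pm$ from then on. Any plan with $\pm r\ge3$ which attains it must use $u=\pm1$ almost everywhere while $a_1>0$. Taking the larger bound and using \eqref{eq:means}, we obtain
\begin{equation}\label{eq:value}
V(\pi_t[\xi],y)=-k\,e^{\lambda y_1}\Big(\bar a-y_1+\frac12+2x_1(t)+|y_2-2x_2(t)|\Big).
\end{equation}

\emph{Step 4: the motion.} On $[0,T]$ we have $J=0$ along $x$, and $x_1(t)=x_1(0)+t$. With $c=ke^{\lambda x_1(0)}$, formula \eqref{eq:value} gives
\begin{equation}\label{eq:defect}
D_\xi(t,h)=c\big(h+|x_2(t)|-|x_2(t+h)-2x_2(t)|\big).
\end{equation}
A greedy control must therefore satisfy $|\dot x_2|=1$ and $x_2\dot x_2\le0$ almost everywhere. Then $x_2$ reaches zero at the time $t_*=|x_2(0)|<T$, and it must remain there. This contradicts $|\dot x_2|=1$. If $x_0=0$, the contradiction arises on every initial interval. This proves i).

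By Step 3, an optimal plan at $(\pi_t[\xi],x(t))$ begins with $u=-1$ if $x_2(t)>0$, with $u=1$ if $x_2(t)<0$, and with one of these if $x_2(t)=0$. It keeps this value for a time longer than $T$. A replanning control of mesh $\delta$ thus brings $x_2$ to zero at time $t_*$, and then keeps $|x_2|\le\delta$. Every replanning limit has $x_2=0$ on $[t_*,T]$, and \eqref{eq:defect} gives ii).
\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item[1)] The failure is not caused by jumps of the posterior. With positive probability both point processes are empty. The rule then has the form \eqref{eq:memory} with $P$ continuous, $q=(z_+,z_-)$ and $G=(1-u,1+u)$. It satisfies (L1) and (L2), and $G$ violates the ray condition.
\item[2)] Each replanning agent in this example only exploits its current belief. Their limit moves straight ahead, which no optimal plan does, and it gives up planned value at a constant rate while it gathers information about both sides. In this sense a limit of exploiting agents can explore.
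\end{itemize}

\section*{Conclusion}

The existence of optimal plans does not by itself give a greedy agent in continuous time. We have shown that local exactness, continuity and compactness of the learning direction suffice, and that for smooth finite dimensional memories the ray condition is necessary and sufficient for existence in all problems. Exact Bayesian conditioning can fail in every dimension $n\ge2$. We have not decided whether it can fail in dimension one, nor what happens when the agent also receives noisy observations from outside its ball.

\end{document}
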